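# A one-subsystem limit on the small-gain criterion for 2-contraction of large scale interconnected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-gain criterion of Angeli, Martini, Innocenti and Tesi certifies 2-contraction, a property compatible with multistability, for networks of any size. This paper shows that, when the Jacobian bounds of different subsystems are independent, every network it certifies is at most one subsystem away from ordinary contraction: some subsystem can be deleted so that the others satisfy the classical small-gain condition. The topology may be directed and the subsystems may have arbitrary dimensions. The conclusion persists if the fan-in factors and the diagonal blocks are dropped from the criterion, and in that form the bound is optimal for every matrix of classical gains. Any other valid test based on upper bounds for the same individual gains forces the loop gain left after one deletion to be below 2. If the test yields a constant quadratic metric, the optimal constant is 3/2. The proofs rest on a spectral inequality for Metzler matrices. An all-to-all network shows that 2-contraction itself is not subject to the one-subsystem limit.

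## 1 Introduction

Small-gain theorems reduce the stability of a large network to a spectral condition on a matrix of gains [1, 2]. Applied to the variational equation they give contraction, and so they cannot accommodate more than one equilibrium. Contraction of areas, or 2-contraction, is a weaker property that excludes periodic orbits and still permits multistability [3, 4]. Modular tests for it were obtained for two subsystems by Angeli, Martini, Innocenti and Tesi [5], using $L_2$ gains, and by Ofir, Bullo and Margaliot [6], using matrix measures. The first approach was extended to $N$ subsystems in [7]. There, the second additive compound equation is split into blocks indexed by pairs of subsystems, a gain is computed for each channel between blocks, and a spectral radius is required to be less than one.

These results are sufficient conditions, and the conservatism of the one in [7] is assessed there on an example. They leave open which large networks can be certified in this way, and how much a better use of the same gains could achieve.

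In this paper we address both questions for networks in which the block rows of the Jacobian are bounded independently of each other, as in the case study of [7]. Let $G$ be the classical matrix of $L_2$ gains between subsystems, and let $h$ be the smallest spectral radius obtainable from $G$ by deleting one subsystem. We prove the following.

- The criterion of [7] implies $h<1$. So does the weaker condition that keeps only the channels between off-diagonal blocks and omits all fan-in factors. Hence all the certified multistability is controlled by a single subsystem, whatever the size of the network.
- For that weaker condition the bound is optimal, for every $G$.
- Every valid condition on upper bounds for the individual gains implies $h<2$. If it also guarantees the centralized LMI with a constant metric, it implies $h<3/2$, and $3/2$ cannot be lowered.

Two ingredients are needed. The first bounds the gains of a pair of subsystems from below by gains of the individual subsystems. The second compares a Metzler matrix acting on pairs of distinct indices with the principal submatrices of the original matrix. For adjacency matrices of undirected graphs, an inequality of this second form appears among the token-graph estimates of Reyes, Dalfó and Fiol [8]. We need it for nonsymmetric matrices with arbitrary weights and diagonal, a case for which we know no earlier proof. Our dynamical consequence is related to the determining nodes of [9], which are obtained from the graph alone, as feedback vertex sets. Here one subsystem suffices even when the graph is complete.

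Section 2 recalls the decomposition and fixes the class of networks. Section 3 compares the two kinds of gains. The main results and the matrix inequality are in Section 4, and Section 5 completes the proofs. Section 6 treats an example, and Section 7 lists what remains open.

## Notation

- $|\cdot|$: Euclidean or Frobenius norm; $\|A\|$: spectral norm; $\|\cdot\|_{\mathcal I}$: $L_2$ norm on an interval $\mathcal I$;
- $\rho(A)$, $\alpha(A)$: spectral radius and spectral abscissa; $\mu_2(A)$: largest eigenvalue of $(A+A^T)/2$;
- $A_{-v}$: the matrix $A$ without row and column $v$;
- $A^{(2)}$, $A^{[2]}$: second multiplicative and additive compounds; the eigenvalues of $A^{[2]}$ are the sums of two eigenvalues of $A$, counted with multiplicity;
- $\geq$: entrywise order; $\succ$: definiteness; $\mathbf 1$: vector of ones;
- UES: exponentially stable, uniformly in the initial time and in the admissible coefficients.

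We use the standard theory of Metzler matrices $M$ [10]. The number $\alpha(M)$ is an eigenvalue with nonnegative left and right eigenvectors. It is monotone in the entries and does not increase on passing to a principal submatrix. If $M$ is irreducible, it is simple, its eigenvectors are positive, and it decreases strictly on proper principal submatrices. Moreover, $(\theta I-M)^{-1}\ge0$ for $\theta>\alpha(M)$, and $Ma\ge\sigma a$ with $0\ne a\ge0$ implies $\alpha(M)\geq\sigma$. Finally, for $B\ge0$ and positive diagonal $D$, the matrix $D(B-I)$ is Hurwitz if and only if $\rho(B)<1$.

## 2 Networks and their second additive compound equations

Consider the linear system
$$\dot\xi_i=\sum_{k=1}^N A_{ik}(t)\,\xi_k,\qquad \xi_i\in\mathbb R^{n_i},\quad i=1,\dots,N,\quad N\ge3. \tag{1}$$

**Definition 1.** A *network* is a set of matrices $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_N$, where $\mathcal R_i$ is a nonempty compact convex set of block rows $[A_{i1},\dots,A_{iN}]$. The admissible coefficients in (1) are the continuous functions $A:\mathbb R\to\mathcal R$.

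The network describes a $\mathcal C^1$ system $\dot x=f(x)$ on a convex set $\mathcal X$ if the Jacobian $J(x)$ belongs to $\mathcal R$ for all $x\in\mathcal X$. We call the network *2-contracting* if the equation $\dot z=A^{[2]}(t)z$ is UES.

This equation is equivalent to $\dot X=AX+XA^T$ with $X$ skew-symmetric, where $z=\vec X$ collects the entries above the diagonal [7]. Partitioning $X$ like $A$ gives, for $i\neq j$,
$$\dot X_{ij}=A_{ii}X_{ij}+X_{ij}A_{jj}^T+\sum_{k\ne i,j}\left(A_{ik}X_{kj}+X_{ik}A_{jk}^T\right)+A_{ij}X_{jj}+X_{ii}A_{ji}^T, \tag{2}$$
$$\dot X_{ii}=A_{ii}X_{ii}+X_{ii}A_{ii}^T+\sum_{k\ne i}\left(A_{ik}X_{ki}+X_{ik}A_{ik}^T\right). \tag{3}$$
Since $X_{ji}=-X_{ij}^T$, the off-diagonal blocks are indexed by unordered pairs. The block $X_{ii}$ is absent if $n_i=1$. The action of one block on another is called a *channel*.

All networks are assumed to satisfy the following.

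**Assumption 1.** For all $i\ne j$, the system $\dot Z=A_{ii}(t)Z+ZA_{jj}(t)^T$ is UES.

The criterion of [7] already requires this. Its notion of gain includes the bound $\int_0^\infty|Z|^2dt\le C|Z(0)|^2$ for unforced solutions, which implies UES by Datko's theorem [11].

## 3 $L_2$ gains of subsystems and of pairs

**Definition 2.** The *gain* of a family of systems $\dot\xi=F(t)\xi+B(t)u$ is the least $\gamma\in[0,\infty]$ such that $\|\xi\|_{\mathcal I}\le\gamma\|u\|_{\mathcal I}$ for all admissible coefficients, all intervals $\mathcal I=[t_0,t_1]$ and all inputs, when $\xi(t_0)=0$.

Every upper bound on the gain in the sense of [7] is at least this number. Passing to the adjoint of the map $u\mapsto\xi$ shows that $\gamma$ is also the least constant for which
$$\|B^Ty\|_{\mathcal I}\le\gamma\,\|\dot y+F^Ty\|_{\mathcal I}\qquad\text{whenever } y\in H^1(\mathcal I),\ y(t_1)=0. \tag{4}$$
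The next fact is classical. A short proof is in the Appendix.

**Lemma 1.** *For uniformly bounded coefficients, $\dot\xi=F(t)\xi+u$ has finite gain if and only if $\dot\xi=F(t)\xi$ is UES.*

For distinct $i,j,k$ we introduce three gains:

- $\tau_i$ is the gain of $\dot\xi=A_{ii}\xi+u$, and $d_i=1/\tau_i\in[0,\infty)$;
- $g_{ik}$ is the gain of $\dot\xi=A_{ii}\xi+A_{ik}u$;
- $\gamma_{ik}^{\,j}$ is the gain of $\dot Z=A_{ii}Z+ZA_{jj}^T+A_{ik}U$, that is, of the channel from $X_{kj}$ to $X_{ij}$.

The matrix $G=[g_{ik}]$, with zero diagonal, is the classical gain matrix of (1). Its row $i$ is finite when $d_i>0$.

**Lemma 2.** *At most one of the $d_i$ vanishes. If $d_i>0$, then for distinct $i,j,k$*
$$\gamma_{ik}^{\,j}\ \ge\ \frac{d_i}{d_i+d_j}\,g_{ik}. \tag{5}$$

*Proof.* Let $\Phi_i$ be the transition matrix of $A_{ii}$, and let $p_i(T)$ be the supremum of $\|\Phi_i(T,0)\|$ over admissible coefficients. The system in Assumption 1 has transition matrix $\Phi_i\otimes\Phi_j$, and rows $i$ and $j$ can be chosen independently. Hence, for large $T$, $p_i(T)p_j(T)<1$ for all $i\ne j$. All subsystems but at most one then have $p_i(T)<1$. They are UES, so $d_i>0$ by Lemma 1.

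To prove (5), take admissible rows $i$ and $j$, and functions $y\in H^1(\mathcal I)$ and $0\ne q\in H^1(\mathcal I')$ that vanish at the right endpoints of their intervals. Put
$$w=\dot y+A_{ii}^Ty,\qquad r=\dot q+A_{jj}^Tq.$$
For $s\in\mathbb R$, delay row $j$ by $s$ and leave row $i$ unchanged. This is again admissible. The function $Y_s(t)=y(t)\,q(t-s)^T$ vanishes at the right endpoint of $\mathcal I\cap(\mathcal I'+s)$, and on this interval
$$\dot Y_s+A_{ii}(t)^TY_s+Y_sA_{jj}(t-s)=w(t)\,q(t-s)^T+y(t)\,r(t-s)^T.$$
Apply (4) to $Y_s$, square, and integrate over $s$. The triangle inequality and Fubini's theorem give
$$\|A_{ik}^Ty\|_{\mathcal I}\,\|q\|_{\mathcal I'}\le\gamma_{ik}^{\,j}\left(\|w\|_{\mathcal I}\|q\|_{\mathcal I'}+\|y\|_{\mathcal I}\|r\|_{\mathcal I'}\right).$$
By (4) with $B=I$, the infimum of $\|r\|_{\mathcal I'}/\|q\|_{\mathcal I'}$ over all choices is $d_j$, and $\|y\|_{\mathcal I}\le\|w\|_{\mathcal I}/d_i$. Therefore
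$$\|A_{ik}^Ty\|_{\mathcal I}\le\gamma_{ik}^{\,j}\,(1+d_j/d_i)\,\|w\|_{\mathcal I}.$$
A last application of (4) yields (5). ∎

Equality holds in (5) for the *scalar model* of the network, defined by
$$n_i=1,\qquad A_{ii}=-d_i,\qquad |A_{ik}|\le d_ig_{ik}\quad(k\ne i), \tag{6}$$
where row $i$ is zero if $d_i=0$. The model has the same $d_i$ as the original network, and the same $g_{ik}$ in every row with $d_i>0$.

**Remark 1.** The gain $\gamma_{ik}^{\,j}$ involves only $A_{ii}$, $A_{ik}$ and $A_{jj}$. Suppose that $f_i(x)=\sum_kf_{ik}(x_k)$ and that $\mathcal X$ is a product of compact convex sets, as for the Thomas' systems in [7]. These three blocks then depend on different variables, so the product structure in Definition 1 does not increase the gains $\gamma_{ik}^{\,j}$.

## 4 Limits of the modular small gain condition

Define a matrix $K$, indexed by unordered pairs of distinct subsystems, by
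$$K_{\{i,j\},\{k,j\}}=\gamma_{ik}^{\,j}\qquad(i,j,k\text{ distinct}),$$
with all other entries zero. The criterion of [7] reads
$$\rho(\Upsilon\Delta+\Gamma)<1. \tag{7}$$
Here $\Gamma_{ab}=R_aK_{ab}^2$, and the fan-in factor $R_a$ is the number of nonzero channels entering block $a$ in (2). The nonnegative matrices $\Delta$ and $\Upsilon$ are built in the same way from the channels into and out of the diagonal blocks.

The condition $\rho(K)<1$ is what remains when the diagonal blocks are ignored and the channels are combined by the triangle inequality, without fan-in factors. We compare it with
$$h=\min_v\ \rho(G_{-v}),$$
where the minimum is over the indices $v$ such that $d_i>0$ for all $i\ne v$. By Lemma 2 there is at least one such index.

**Theorem 1.** *Consider a network as in Definition 1, under Assumption 1.*

1. *It holds that $h\le\rho(K)$ and, whenever $\Delta$ and $\Upsilon$ are finite,*
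$$h\ \le\ \rho(K)\ \le\ \rho(\Upsilon\Delta+\Gamma)^{1/2}. \tag{8}$$
2. *If $\rho(K)<1$, and in particular if (7) holds, there is a subsystem $v$ such that $\rho(G_{-v})<1$ and system (1) with subsystem $v$ deleted is UES.*
3. *For every nonnegative $N\times N$ matrix $G$ with zero diagonal, the infimum of $\rho(K)$ over all networks with classical gain matrix $G$ equals $\min_v\rho(G_{-v})$.*

For a nonlinear system, the subsystem in part 2 determines the long-term behaviour of all the others.

**Corollary 1.** *Let $\dot x=f(x)$ be described on a convex set $\mathcal X$ by a network with $\rho(K)<1$. There are $v$ and $C,\varepsilon>0$ with the following property. If $x,\tilde x:[0,\infty)\to\mathcal X$ are continuous and satisfy the equations of all subsystems other than $v$, then $e=x-\tilde x$ obeys*
$$|e_i(t)|\le Ce^{-\varepsilon t}|e(0)|+C\int_0^te^{-\varepsilon(t-s)}|e_v(s)|\,ds,\qquad i\ne v.$$
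*In particular, an equilibrium in $\mathcal X$ is determined by its component $x_v$. If $x_v$ is held at that value, every solution that stays in $\mathcal X$ converges exponentially to that equilibrium.*

When the gains are symmetric and no subsystem is dominant, little is gained over the classical condition $\rho(G)<1$.

**Corollary 2.** *Let $G$ be finite and symmetric, let $u\geq0$ be a unit eigenvector for $\rho(G)$, and suppose that $p=\max_iu_i^2<1/2$. Then $\rho(K)<1$ implies $\rho(G)<(1-p)/(1-2p)$. If $G$ has constant row sums, this gives $\rho(G)<1+1/(N-2)$.*

The same block $A_{ik}$ occurs in many channels. A different test might exploit this and succeed when $\rho(K)\geq1$. The following definition allows for such tests.

**Definition 3.** The *data* of a network are:

- the gains of all the individual channels in (2) and (3), with gain zero for an absent channel;
- the numbers $n_i$, $\tau_i$, $g_{ik}$, $\max_{\mathcal R}\mu_2(A_{ii})$ and $\max_{\mathcal R}\|A_{ik}\|$ for $k\ne i$.

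A *gain condition* is a property of the data that is preserved when any of them is decreased. It is *valid* if every network satisfying it is 2-contracting. It is *quadratically valid* if every such network admits a constant $P\succ0$ with
$$PA^{[2]}+(A^{[2]})^TP\prec0\qquad\text{for all }A\in\mathcal R. \tag{9}$$

Monotonicity means that upper bounds may be used in place of exact values. Condition (7) is a gain condition, and (9) is the centralized LMI that modular tests are meant to replace.

**Theorem 2.** *Consider a network as in Definition 1, under Assumption 1.*

1. *If it satisfies a valid gain condition, then $h<2$.*
2. *If, in addition, the condition is quadratically valid or $G$ is symmetric, then $h<3/2$.*
3. *For each $N$ and each $h_0<3(N-2)/(2N-3)$, some quadratically valid gain condition is satisfied by a network with symmetric $G$ and $h>h_0$. Thus $3/2$ is the best constant independent of $N$ in part 2.*

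Multiplying all the couplings $A_{ik}$ by $\kappa>0$ multiplies $h$ by $\kappa$. Hence $1/h$, $3/(2h)$ and $2/h$ are ceilings on the coupling strength that the respective tests can certify.

Both theorems rely on one matrix inequality. For an $N\times N$ Metzler matrix $M$, let $M^{\langle2\rangle}$ be the Metzler matrix, indexed by unordered pairs, that acts on symmetric matrices $\phi$ with zero diagonal by
$$(M^{\langle2\rangle}\phi)_{ij}=(M\phi+\phi M^T)_{ij},\qquad i\ne j.$$
It is obtained from $M^{[2]}$ by taking absolute values of the off-diagonal entries.

**Proposition 1.** *Every Metzler matrix $M$ of size $N\ge3$ satisfies*
$$\alpha\left(M^{\langle2\rangle}\right)\ \ge\ 2\min_v\alpha(M_{-v}). \tag{10}$$

*Proof.* By continuity, we may assume that all off-diagonal entries of $M$ are at least some $m_0>0$. Replacing $M$ by $M-cI$ lowers both sides of (10) by $2c$. It therefore suffices to assume that $M^{\langle2\rangle}$ is Hurwitz and to find $v$ such that $M_{-v}$ is Hurwitz. If $\lambda:=\alpha(M)\le0$, every $v$ works, by irreducibility. So let $\lambda>0$.

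*Step 1: it suffices to find a positive diagonal entry of $M^{-1}$.* The entries of $e^{tM^{[2]}}$ are bounded in modulus by those of $e^{tM^{\langle2\rangle}}$, so $M^{[2]}$ is Hurwitz. Thus all eigenvalues of $M$ other than $\lambda$ have real part less than $-\lambda$, and $\det(-M)<0$.

The matrix $(M_{-v})^{\langle2\rangle}$ is a principal submatrix of $M^{\langle2\rangle}$. By the same argument, $M_{-v}$ has at most one eigenvalue in the closed right half-plane, counting multiplicity. Hence $M_{-v}$ is Hurwitz if and only if $\det(-M_{-v})>0$. Since
$$(M^{-1})_{vv}=-\frac{\det(-M_{-v})}{\det(-M)},$$
this happens if and only if $(M^{-1})_{vv}>0$.

*Step 2: two operators and a comparison.* A positive diagonal similarity changes neither side of (10). We may therefore assume that the left and right Perron vectors of $M$ are the same unit vector $u>0$. Then
$$E(t):=e^{tM}=e^{\lambda t}uu^T+O(e^{-\lambda t}),\qquad\text{so}\qquad E(t)-E(t)^T=O(e^{-\lambda t}). \tag{11}$$
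On $N\times N$ matrices define
$$L_+X=MX+XM^T,\qquad L_-X=MX+XM.$$
Both operators are irreducible and Metzler. For each of them, the only eigenvalue in the closed right half-plane is $2\lambda$. It is simple, with eigenvector $uu^T$.

Split the entries of $X$ into diagonal ($d$) and off-diagonal ($o$) ones. For $\theta\ge0$, $\theta\ne2\lambda$, let $F_\pm(\theta)$ be the $N\times N$ block in position $dd$ of $(\theta I-L_\pm)^{-1}$. For $\theta>2\lambda$,
$$F_+(\theta)_{ik}=\int_0^\infty e^{-\theta t}E_{ik}^2\,dt,\qquad F_-(\theta)_{ik}=\int_0^\infty e^{-\theta t}E_{ik}E_{ki}\,dt.$$
Thus the rational matrix function $F_-$ is symmetric, and
$$\left(F_++F_+^T-2F_-\right)(\theta)_{ik}=\int_0^\infty e^{-\theta t}\left(E_{ik}-E_{ki}\right)^2dt. \tag{12}$$
By (11), the right-hand side is analytic for $\operatorname{Re}\theta>-2\lambda$. So (12) remains true below the pole at $2\lambda$, and
$$c^TF_-(\theta)c\le c^TF_+(\theta)c\qquad\text{for all }c\ge0,\ \theta\in[0,2\lambda). \tag{13}$$

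*Step 3: $F_-(\theta)$ has a negative eigenvalue for every $\theta\in[0,2\lambda)$.* Let $\beta_\pm=\alpha(L_\pm^{oo})$. Irreducibility gives $\beta_\pm<2\lambda$. For $\theta>\beta_\pm$, the Schur complement
$$S_\pm(\theta)=L_\pm^{dd}-\theta I+L_\pm^{do}\,(\theta I-L_\pm^{oo})^{-1}L_\pm^{od}$$
is Metzler. Its kernel has the same dimension as that of $\theta I-L_\pm$, and $F_\pm=-S_\pm^{-1}$ wherever both are defined.

Let $a$ and $b$ be the $d$ and $o$ parts of $uu^T$. For $\beta_\pm<\theta<2\lambda$, the eigenvector equation gives $(\theta I-L_\pm^{oo})b\le L_\pm^{od}a$. It follows that
$$S_\pm(\theta)a\ \ge\ L_\pm^{dd}a+L_\pm^{do}b-\theta a=(2\lambda-\theta)a.$$
Therefore
$$\alpha(S_\pm(\theta))>0\qquad\text{for }\beta_\pm<\theta<2\lambda. \tag{14}$$

The operator $L_+^{oo}$ commutes with transposition, so it has a symmetric nonnegative eigenvector for $\beta_+$. This is an eigenvector of $M^{\langle2\rangle}$, whence $\beta_+<0$. For $\theta\in[0,2\lambda)$, let $c\ge0$ be an eigenvector of $S_+(\theta)$ for $\sigma=\alpha(S_+(\theta))>0$. Then $c^TF_+(\theta)c=-|c|^2/\sigma<0$, and (13) proves the claim.

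*Step 4: $\beta_-<0$.* Suppose that $\beta_-\ge0$. On $(\beta_-,\infty)$ the matrix $S_-(\theta)$ is symmetric and continuous, and it is negative definite for large $\theta$. It is singular only at $\theta=2\lambda$, where its kernel is one-dimensional. Hence it has $N-1$ negative eigenvalues throughout $(\beta_-,2\lambda)$. On this interval, $F_-(\theta)$ therefore has $N-1$ positive eigenvalues, and its remaining eigenvalue is $-1/\alpha(S_-(\theta))$.

Every column sum of $L_-^{do}$ and every row sum of $L_-^{od}$ is at least $m_0$. The sum of the entries of a nonnegative matrix is at least its spectral radius. Consequently,
$$\mathbf 1^TS_-(\theta)\mathbf 1\ \ge\ 2\operatorname{tr}M-N\theta+\frac{m_0^2}{\theta-\beta_-},$$
and $\alpha(S_-(\theta))\to\infty$ as $\theta\downarrow\beta_-$. The negative eigenvalue of $F_-(\theta)$ thus tends to zero. Since $F_-$ is continuous at $\beta_-\in[0,2\lambda)$, the matrix $F_-(\beta_-)$ is positive semidefinite. This contradicts Step 3.

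*Step 5: conclusion.* By Step 4 and (14), $S_-(0)$ is defined and has a left eigenvector $c\geq0$ with eigenvalue $\sigma>0$. Let $m$ be the vector of diagonal entries of $M^{-1}$. Eliminating the off-diagonal entries from the identity $L_-(M^{-1})=2I$ gives
$$S_-(0)\,m=2\cdot\mathbf 1.$$
Thus $\sigma\,c^Tm=2\,c^T\mathbf 1>0$, so some $m_v$ is positive. Step 1 completes the proof. ∎

**Remark 2.** If $M$ generates a continuous-time Markov chain, (10) compares exponential tail rates, each taken from the worst initial state. The rate at which two independent copies meet is at most twice the largest rate at which one copy hits a fixed state. No reversibility is needed. Aldous' bound [12] on expected meeting times of reversible chains goes in the opposite direction.

**Remark 3.** The subsystem to be deleted need not be the one with the smallest $d_i$. In (6), take $d=(1,1,3/4)$, $g_{12}=g_{21}=3/2$, and all other gains zero. Then $\rho(K)=6/7$ and (7) holds, but $\rho(G_{-3})=3/2$.

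The product structure in Definition 1 cannot be omitted. On the convex hull of the three permutations of $\operatorname{diag}(1,-2,-2)$, Assumption 1 holds and $K=0$, yet no single deletion leaves a UES system.

## 5 Proof of the main results

Throughout, $D=\operatorname{diag}(d_1,\dots,d_N)$.

*Proof of Theorem 1.* For the second inequality in (8), let $K\phi=\rho(K)\phi$ with $0\ne\phi\ge0$. Row $a$ of $K$ has at most $R_a$ nonzero entries, so the Cauchy–Schwarz inequality gives
$$\rho(K)^2\phi_a^2\le\sum_bR_aK_{ab}^2\phi_b^2=\sum_b\Gamma_{ab}\phi_b^2.$$
Hence $\rho(K)^2\le\rho(\Gamma)\le\rho(\Upsilon\Delta+\Gamma)$.

For the first inequality, suppose first that $d_v=0$ for some $v$. By (5), the principal submatrix of $K$ on the pairs containing $v$ dominates $G_{-v}$, and we are done.

Otherwise, let $K^0$ be the matrix $K$ of the scalar model (6). Lemma 2 gives $K^0\le K$. Fix $r>\rho(K)$ and put $M=D(G/r-I)$. Then
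$$M^{\langle2\rangle}=\operatorname{diag}(d_i+d_j)\,\left(K^0/r-I\right)$$
is Hurwitz. By Proposition 1, some $M_{-v}=D_{-v}(G_{-v}/r-I)$ is Hurwitz, which means that $\rho(G_{-v})<r$. Letting $r\downarrow\rho(K)$ proves part 1.

For part 2, let $v$ attain $h<1$. Delete it and add an input $u_i$ to each remaining subsystem. From zero initial state, superposition gives
$$\|\xi_i\|_{\mathcal I}\le\sum_{k\ne i,v}g_{ik}\|\xi_k\|_{\mathcal I}+\tau_i\|u_i\|_{\mathcal I},\qquad i\ne v.$$
The $\tau_i$ are finite and $(I-G_{-v})^{-1}\ge0$. The remaining system therefore has finite gain, and it is UES by Lemma 1.

For part 3, the lower bound follows from part 1. Conversely, let $v$ minimize $\rho(G_{-v})$, and use (6) with $d_v=\varepsilon$ and $d_i=1$ for $i\ne v$. As $\varepsilon\to0$, the gains $\gamma_{vk}^{\,j}$ tend to zero. Thus $K$ tends to a block triangular matrix with diagonal blocks $G_{-v}$ and $\frac12(G_{-v})^{\langle2\rangle}$.

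For $B\ge0$, the matrix $B^{\langle2\rangle}$ is the restriction to symmetric arguments of a principal submatrix of $B\otimes I+I\otimes B$. So $\rho(B^{\langle2\rangle})\le2\rho(B)$, and $\rho(K)\to\rho(G_{-v})$. ∎

*Proof of Corollary 1.* Take $v$ from Theorem 1. For $i\ne v$ we have $\dot e_i=\sum_k\bar A_{ik}(t)e_k$, where
$$\bar A(t)=\int_0^1J\big(\tilde x(t)+s\,e(t)\big)\,ds$$
is continuous and lies in $\mathcal R$ by convexity. This is the UES system of Theorem 1, forced by $e_v$ through bounded matrices. Variation of constants gives the estimate. ∎

*Proof of Corollary 2.* Let $w$ be $u$ with entry $v$ set to zero. Since $g_{vv}=0$, we have $w^TGw=\rho(G)(1-2u_v^2)$, while $|w|^2=1-u_v^2$. The Rayleigh quotient gives
$$\rho(G_{-v})\ge\rho(G)\,\frac{1-2p}{1-p}\qquad\text{for every }v.$$
Now apply Theorem 1. For constant row sums, take $u=\mathbf 1/\sqrt N$. ∎

*Proof of Theorem 2.* We first check that the data of the scalar model (6) are no larger than those of the network.

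- For the channels between off-diagonal blocks this is Lemma 2. The model has no other channels.
- For $n_i$, $\tau_i$ and $g_{ik}$ it is immediate.
- The bound $g_{ik}\le\tau_i\max\|A_{ik}\|$, for $d_i>0$, gives $d_ig_{ik}\le\max\|A_{ik}\|$.
- If $\bar\mu=\max\mu_2(A_{ii})<0$, then $\tau_i\le1/|\bar\mu|$. So $-d_i\le\bar\mu$ in all cases.

The model also satisfies Assumption 1, because $d_i+d_j>0$. It therefore satisfies the gain condition and is 2-contracting. In particular, $A^{[2]}$ is Hurwitz for every constant $A$ in the model.

*Part 1.* Let $d_v$ be the smallest of the $d_i$, and put $d_*=\min_{i\ne v}d_i>0$ and $r=\rho(G_{-v})$. The model contains the matrix in which $v$ is decoupled, with diagonal entry $-d_v$, and the other subsystems form the block $D_{-v}(G_{-v}-I)$.

If $r\ge1$, testing this block on a nonnegative eigenvector of $G_{-v}$ for $r$ shows that it has a real eigenvalue at least $(r-1)d_*$. The sum of this eigenvalue and $-d_v$ must be negative. In all cases, then,
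$$h\le r<1+d_v/d_*\le2.$$

*Part 2.* If $d_v=0$, the last display gives $h<1$. So assume that all $d_i>0$. For a colouring $c\in\mathbb Z_3^N$, define a matrix $A(c)$ in the model by
$$A_{ii}=-d_i,\qquad A_{ik}=s_{ik}d_ig_{ik},\qquad s_{ik}=\begin{cases}1&\text{if }c_i=c_k,\\-1&\text{otherwise.}\end{cases}$$
We claim that a single *diagonal* $P\succ0$ satisfies the inequality in (9) for all $A(c)$.

Suppose that the condition is quadratically valid, and let $P$ solve (9) for the model. The model is invariant under $A\mapsto\Sigma A\Sigma$ for every diagonal sign matrix $\Sigma$, so $\Sigma^{(2)}P\Sigma^{(2)}$ also solves (9). The average of these solutions over $\Sigma$ is the diagonal part of $P$.

Suppose instead that $G$ is symmetric. Then $D^{-1/2}A(c)D^{1/2}$ is symmetric. Its second additive compound is symmetric and Hurwitz, hence negative definite, so $P=(D^{-1})^{(2)}$ works. This proves the claim.

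Let $M=D(\frac23G-I)$, and let $\phi\geq0$ be an eigenvector of $M^{\langle2\rangle}$ for its spectral abscissa. Define $\chi:\mathbb Z_3\to\mathbb R$ by $\chi(0)=0$ and $\chi(\pm1)=\pm1$. Choose $c$ uniformly at random, and set
$$X_{ij}=\phi_{ij}\,\chi(c_i-c_j).$$
This matrix is skew-symmetric. For distinct $i,j,k$, since the values of $\chi$ sum to zero,
$$\mathbb E\left[\chi(c_i-c_j)^2\right]=\tfrac23,\qquad\mathbb E\left[s_{ik}\,\chi(c_k-c_j)\mid c_i,c_j\right]=\tfrac23\,\chi(c_i-c_j).$$
With $A=A(c)$, it follows that $\mathbb E[X_{ij}(AX)_{ij}]=\frac23\phi_{ij}(M\phi)_{ij}$ for $i\ne j$. Also $X_{ij}(XA^T)_{ij}=X_{ji}(AX)_{ji}$. Writing $p_{ij}$ for the diagonal entries of $P$, we obtain
$$\mathbb E\left[\vec X^TPA^{[2]}\vec X\right]=\tfrac23\,\alpha\left(M^{\langle2\rangle}\right)\sum_{i<j}p_{ij}\phi_{ij}^2.$$
The left-hand side is negative, because $X\ne0$ with positive probability. So $M^{\langle2\rangle}$ is Hurwitz, and Proposition 1 gives an index $v$ with $\rho(\frac23G_{-v})<1$.

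*Part 3.* We use the following consequence of the theorem of Chalmers and Lewicki [13], for which a short proof is given in [14, Theorem 2.1]: every real $N\times N$ orthogonal projection $\Pi$ of rank two satisfies $\sum_{i,k}|\Pi_{ik}|\le4N/3$. The same bound is applied to sums of graph eigenvalues in [15]. Its extremal configuration, three equiangular lines in the plane, is the source of the colouring in part 2.

Fix $0<g<3/(2N-3)$ and consider the gain condition
$$n_i\le1,\qquad\max\mu_2(A_{ii})\le-1,\qquad\max\|A_{ik}\|\le g\quad(k\neq i). \tag{15}$$
The number $\mu_2(A^{[2]})$ is the sum of the two largest eigenvalues of $(A+A^T)/2$. It therefore equals $\operatorname{tr}(\Pi A)$ for some such $\Pi$. Under (15),
$$\mu_2(A^{[2]})\le-2+g\left(\tfrac43N-2\right)<0,$$
so (9) holds with $P=I$. The network $A_{ii}=-1$, $|A_{ik}|\le g$ satisfies (15), has symmetric $G$, and has $h=(N-2)g$. Letting $g$ approach $3/(2N-3)$ completes the proof. ∎

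## 6 Case study: an all-to-all network of Thomas type

Consider the system
$$\dot x_i=-x_i+\sum_{k\ne i}w_{ik}\sin x_k,\qquad|w_{ik}|\le g,\qquad i=1,\dots,N. \tag{16}$$
It is described on $\mathbb R^N$ by the network $A_{ii}=-1$, $|A_{ik}|\le g$. The classical gain matrix is $G=g(\mathbf 1\mathbf 1^T-I)$.

There are no diagonal blocks. Each row of $K$ has $2(N-2)$ entries equal to $g/2$, and $R_a=2(N-2)$. Therefore
$$h=\rho(K)=\rho(\Upsilon\Delta+\Gamma)^{1/2}=(N-2)\,g,$$
and both inequalities in (8) are equalities. The ranges of $g$ compare as follows.

| Test | Range of $g$ |
|---|---|
| Classical small-gain condition | exactly $g<1/(N-1)$ |
| Criterion (7), or $\rho(K)<1$ | exactly $g<1/(N-2)$ |
| Condition (15) | valid for $g<3/(2N-3)$ |
| Any valid gain condition | not satisfied for $g\ge3/(2N-4)$ |

Now take $w_{ik}=g$ for all $k\ne i$. If all but $m$ of the variables are held at zero, the remaining system has an equilibrium $\bar x\,\mathbf 1$ for every solution of
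$$\bar x=(m-1)\,g\sin\bar x.$$
It thus has at least three equilibria whenever $(m-1)g>1$.

For $1/(N-1)<g<1/(N-2)$, system (16) has several equilibria and satisfies (7). The deletion of one subsystem in Theorem 1 is therefore needed.

For $N\geq4$ and $1/(N-2)<g<3/(2N-3)$, the system is still 2-contracting, in the Euclidean metric. However, holding any single variable at zero leaves several equilibria, so the conclusion of Corollary 1 fails. For $g$ close enough to $3/(2N-3)$, the inequality $(m-1)g\le1$ forces $m\le2N/3$. At least a third of all the subsystems must then be deleted before the rest can be contracting.

## 7 Conclusion and final remarks

For networks with independent Jacobian bounds, the small-gain criterion for 2-contraction certifies only a contracting network interconnected with one further subsystem. Better fan-in weights, or a better treatment of the diagonal blocks, do not change this, since the conclusion already follows from $\rho(K)<1$. Other tests on the same individual gains can go further, but the loop gain left after one deletion stays below 2. For tests that produce a constant quadratic metric, the optimal bound is $3/2$.

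Some questions remain. For nonsymmetric $G$ and valid conditions that need not produce a quadratic metric, we have shown only that the best constant lies in $[3/2,2]$. The bounds carry no information when one subsystem meets every cycle, as in a directed ring, since then $h=0$. Finally, the results concern gains computed on individual channels. They do not cover the joint multi-channel LMIs mentioned in [7, Remark 2], or tests that use the signs of the couplings.

## Appendix: proof of Lemma 1

UES implies finite gain by Young's convolution inequality. Conversely, let the gain be $\tau<\infty$, let $\|F(t)\|\le a$, and choose $\varepsilon>0$ with $\varepsilon\tau\le1/2$. For an unforced solution $\xi$ on $\mathcal I=[t_0,t_1]$, put
$$\eta(t)=\min\{t-t_0,1\}\,e^{\varepsilon(t-t_0)}\xi(t).$$
Then $\eta(t_0)=0$ and $\dot\eta=F\eta+\varepsilon\eta+w$, where $w=e^{\varepsilon(t-t_0)}\xi$ for $t\le t_0+1$ and $w=0$ afterwards. Hence
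$$\|\eta\|_{\mathcal I}\le2\tau\|w\|_{\mathcal I}\le2\tau e^{\varepsilon+a}|\xi(t_0)|.$$
For $t_1\ge t_0+2$,
$$|\xi(t_1)|\le e^a\|\xi\|_{[t_1-1,t_1]}\le e^{a}\,e^{-\varepsilon(t_1-t_0-1)}\|\eta\|_{\mathcal I}.$$
For shorter intervals, $|\xi(t_1)|\le e^{2a}|\xi(t_0)|$. Together these bounds give UES. ∎

## References

[1] M. Vidyasagar, *Input-Output Analysis of Large-Scale Interconnected Systems*, Springer, 1981.

[2] S. Dashkovskiy, B. S. Rüffer, F. R. Wirth, An ISS small gain theorem for general networks, *Math. Control Signals Systems* 19 (2007), 93–122.

[3] J. S. Muldowney, Compound matrices and ordinary differential equations, *Rocky Mountain J. Math.* 20 (1990), 857–872.

[4] C. Wu, I. Kanevskiy, M. Margaliot, $k$-contraction: theory and applications, *Automatica* 136 (2022), 110048.

[5] D. Angeli, D. Martini, G. Innocenti, A. Tesi, A small-gain theorem for 2-contraction of nonlinear interconnected systems, arXiv:2305.03211.

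[6] R. Ofir, F. Bullo, M. Margaliot, A sufficient condition for 2-contraction of a feedback interconnection, arXiv:2408.12790.

[7] D. Angeli, D. Martini, G. Innocenti, A. Tesi, A small-gain criterion for 2-contraction of large scale interconnected systems, arXiv:2411.09550.

[8] M. A. Reyes, C. Dalfó, M. A. Fiol, On the spectra and spectral radii of token graphs, *Bol. Soc. Mat. Mex.* 30 (2024).

[9] B. Fiedler, A. Mochizuki, G. Kurosawa, D. Saito, Dynamics and control at feedback vertex sets. I: Informative and determining nodes in regulatory networks, *J. Dynam. Differential Equations* 25 (2013), 563–604.

[10] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[11] R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, *SIAM J. Math. Anal.* 3 (1972), 428–445.

[12] D. J. Aldous, Meeting times for independent Markov chains, *Stochastic Process. Appl.* 38 (1991), 185–193.

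[13] B. L. Chalmers, G. Lewicki, A proof of the Grünbaum conjecture, *Studia Math.* 200 (2010), 103–129.

[14] B. Deręgowska, B. Lewandowska, A simple proof of the Grünbaum conjecture, arXiv:2206.09454.

[15] V. Sivashankar, Q. Tang, T. Wakhare, Graph eigenvalues and projection constants, arXiv:2608.02429.
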